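# On Top-k Selection in Hidden Bipartite Graphs of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most connected of $n$ vertices in a hidden bipartite graph, to accuracy $\epsilon$, takes about $n/\epsilon^2$ edge probes in the worst case. We ask how many probes are needed when the graph is unknown but has VC dimension at most $d$. For additive error we determine the answer up to logarithmic factors, for every fixed $d$, every $k\le n/2$ and all graph sizes. It is $n/\epsilon+1/\epsilon^2$ for $d=1$, and
$$\frac n\epsilon+\min\left\{\frac{n^{7/10}}{\epsilon^{8/5}},\ \frac{n^{9/11}}{\epsilon^{16/11}}\right\}+\frac1{\epsilon^2}$$
for $d=2$, unless reading the whole graph is cheaper. In general, the exponents are set by the density at which a random graph can no longer be freed of shattered sets by deleting few edges. The algorithm estimates all $n$ degrees, using hypergraph containers to learn control variates. We also obtain bounds for relative error.

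## 1 Introduction

Cao, Li, Tao and Li [7] select the $k$ most connected black vertices of a hidden bipartite graph by treating each one as a bandit arm. This reduction forgets which white vertex produced each sample. Their lower bounds, built from graphs with independent neighborhoods, show that nothing is lost in the worst case. We ask how much is lost when the graph is known only to avoid some fixed pattern.

**Semi-Joins.** The hidden graph of a top-$k$ semi-join is generated by a single predicate. Suppose the predicate is a Boolean combination of boundedly many polynomial inequalities, of bounded degree, in boundedly many attributes. Then the graph has bounded VC dimension [9], even though the predicate and the attributes may be inaccessible to the algorithm.

**Model Selection.** Let the black vertices be black-box classifiers and the white vertices test examples, with an edge for each correct prediction. VC theory bounds the number of examples needed to find the best classifiers. Our question concerns the number of times a classifier must be run.

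### 1.1 Problem Formulation

A hidden graph $G$ has a set $B$ of $n$ black vertices and a set $W$ of $m$ white vertices. We view it as a 0/1 matrix with rows $B$ and columns $W$. A *probe* reveals one entry, and the *cost* of an algorithm is its number of probes. For $V\subseteq B$, let $\deg_i(V)$ be the $i$-th largest degree in $V$, and let $\deg_{\rm avg}(V)$ be the average of the $k$ largest.

Fix $d\ge1$ and put $D=d+1$. A set of $D$ columns is *shattered* if the rows show all $2^D$ patterns on it. Shattered sets of rows are defined symmetrically. We consider two classes:

- $\mathcal G_d$, the graphs of *VC dimension at most $d$*, in which no $D$ columns and no $D$ rows are shattered;
- the larger class $\mathcal G^B_d$, in which no $D$ columns are shattered.

Both are closed under complementation and under deleting or duplicating rows and columns. Every class that forbids a fixed induced bipartite subgraph lies in some $\mathcal G_d$. The algorithm knows only $n$, $m$ and the class. Below, $k\le n/2$, and each guarantee must hold with probability at least $1-\delta$.

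**Problem 1** [All-Degree Estimation (ADE)] *Estimate the degree of every black vertex to within $\pm\epsilon m$.*

**Problem 2** [Additive Most Connected Vertex ($k_{\rm add}$-MCV)] *Return a $k$-set $V\subseteq B$ with $\deg_i(V)\ge\deg_i(B)-\epsilon m$ for all $i\le k$. The average version requires only $\deg_{\rm avg}(V)\ge\deg_{\rm avg}(B)-\epsilon m$.*

**Problem 3** [$k$-MCV and $k_{\rm avg}$-MCV [7]] *Return a $k$-set $V$ with $\deg_i(V)\ge(1-\epsilon)\deg_i(B)$ for all $i\le k$ or, respectively, with $\deg_{\rm avg}(V)\ge(1-\epsilon)\deg_{\rm avg}(B)$.*

Constants may depend on $d$. We write $L=\ln\frac{4n}{\epsilon\delta}$.

### 1.2 Previous Results

**Arbitrary Graphs.** Independent sampling solves Problem 1 with cost $O(\frac n{\epsilon^2}\log\frac n\delta)$, and [7] gives $O(\frac n{\epsilon^2}\log\frac k\delta)$ for Problem 2. For $k$-MCV, put $\theta=\deg_k(B)/m$. Improving on Sheng, Tao and Li [17], Cao et al. [7] obtained cost $O(\frac n{\epsilon^2\theta}\log\frac k\delta)$ and proved it optimal for large degrees. They proved analogous results for $k_{\rm avg}$-MCV.

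**Correlated Arms.** Saad, Blanchard and Verzelen [15] evaluate several arms on a shared sample and pay for the variances of pairwise differences. Together with Haussler's packing bound [11], this suggests a cost of about $n/\epsilon+n^{1-1/d}/\epsilon^2$ on $\mathcal G_d$. We show that for $d\ge2$ this natural guess is too large by a polynomial factor. We know of no earlier upper or lower bounds for these problems in terms of $d$.

### 1.3 Our Results

Define
$$\Phi(x,y,p)=(yp)^d\prod_{s=1}^d\min\{1,xp^s\}^{\binom Ds}.$$
Call $(x,y,p)$ *saturated* if $xp\ge1$ and $\Phi(x,y,p)\ge1$. Informally, this says that in a random $x\times y$ matrix of density $p$, a typical edge helps to shatter $D$ columns.

Let $v_1$ be the least $p$ for which $(n,p/\epsilon^2,p)$ is saturated, and $v_2$ the least $p$ for which $(p/\epsilon^2,n,p)$ is saturated. Put
$$v=\min\{v_1,v_2\},\qquad Q(n,\epsilon)=\frac{nv}{\epsilon^2}.$$

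**Additive Error.** *On $\mathcal G_d$, Problems 1 and 2 have complexity $\min\{nm,Q(n,\epsilon)\}$, up to a factor $L^{O(1)}$* (Theorems 1 and 2).

Table 1: Complexity of Problems 1 and 2, up to logarithmic factors and capped at $nm$

| class | range of $\epsilon$ | complexity | source |
|---|---|---|---|
| all graphs | all ($m$ large) | $n/\epsilon^2$ | [7] |
| $\mathcal G_1$ | all | $n/\epsilon+1/\epsilon^2$ | **new** |
| $\mathcal G_2$ | $\epsilon\ge n^{-1/2}$ | $n/\epsilon$ | **new** |
| | $n^{-13/16}\le\epsilon\le n^{-1/2}$ | $n^{7/10}/\epsilon^{8/5}$ | **new** |
| | $n^{-3/2}\le\epsilon\le n^{-13/16}$ | $n^{9/11}/\epsilon^{16/11}$ | **new** |
| | $\epsilon\le n^{-3/2}$ | $1/\epsilon^2$ | **new** |
| $\mathcal G_d$ | all | $Q(n,\epsilon)$ | **new** |

For example, the degrees of $n\times n$ graphs in $\mathcal G_2$ can be estimated to within $n^a$ using $n^{2-\Omega(1)}$ probes exactly when $a>3/16$.

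To make $Q$ explicit, let $\beta_s=\sum_{j=s}^d\binom Dj$ and $\alpha_s=\sum_{j=s}^dj\binom Dj$. For $p\le1$, the minima in $\Phi$ that are below 1 form a final segment of the product. Hence
$$v_1=\max\left\{\epsilon,\ \frac1n,\ \max_{2\le s\le d}\Big(\frac{\epsilon^{2d}}{n^{\beta_s}}\Big)^{\frac1{2d+\alpha_s}}\right\},\qquad 
v_2=\max\left\{\epsilon,\ \frac1n,\ \max_{2\le s\le d}\Big(\frac{\epsilon^{2\beta_s}}{n^{d}}\Big)^{\frac1{d+\alpha_s+\beta_s}}\right\}.\tag{1}$$
In particular, $Q$ is nondecreasing in $n$ and nonincreasing in $\epsilon$, and $Q(n,\epsilon/t)\le t^2Q(n,\epsilon)$ for $t\ge1$.

**One-Sided Dimension.** On $\mathcal G_d^B$, our upper bound holds with
$$Q^B(n,\epsilon)=\frac n{\epsilon^2}\max\{v_1,n^{-2/D}\},$$
which has the same three properties. Our lower bound holds with $nv_1/\epsilon^2$. The two agree for $d=1$. By the term $s=d$ in (1), they also agree for every $d$ when $\epsilon\ge n^{-1/2}$.

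**Relative Error.** The upper bounds extend to Problem 3 with $\epsilon\theta$ in place of $\epsilon$ (Theorem 3). They are tight on $\mathcal G_d$ for constant $\theta$, and on $\mathcal G_d^B$ whenever $\epsilon\theta\ge n^{-1/2}$ (Theorem 4). We do not determine the relative-error complexity in all remaining ranges.

## 2 All-Degree Estimation

The algorithm has three layers: *Column Halving* (CH), *Row Completion* (RC) and *Entry Elimination* (EE). Here $K$ is a large constant and $\gamma$ a small one. We write $G(b,W')$ for the average of row $b$ over the columns in $W'$. Inside RC and EE, $n$ and $m$ denote the dimensions of the submatrix passed in.

**Algorithm 1:** Column Halving (CH)

1. Let $2^h$ be the least power of two that is at least $KL/\epsilon^2$, and let $\epsilon_0=\epsilon/(KL^{3/2})$.
2. Let $W_0$ consist of $2^h$ independent uniform columns, with repeats treated as distinct.
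3. **for** $j=0,\dots,h-1$: compute $\hat G_j={\rm RC}(B,W_j,\epsilon_0)$. Then pair up $W_j$, and form $W_{j+1}$ by keeping a random column of each pair.
4. Read the single column of $W_h$.
5. **return** $m\big[G(b,W_h)+\sum_{j<h}\big(\hat G_j(b,W_j)-\hat G_j(b,W_{j+1})\big)\big]$ for each $b$.

**Algorithm 2:** Row Completion, RC$(B,W,\epsilon)$

1. If $m\le1/\epsilon$, read and return $G$. If $m\ge1/\epsilon^2$, return the zero matrix.
2. **while** $B\neq\emptyset$:
   - Compute $\hat G={\rm EE}(B,W,\epsilon)$, and test each row on $\lceil KL/(\epsilon^2m)\rceil$ random entries.
   - Accept the rows of $\hat G$ with observed error rate at most $4\epsilon^2m$, and remove them from $B$.
3. **return** the accepted rows.

**Algorithm 3:** Entry Elimination, EE$(B,W,\epsilon)$

1. Let $T=Q(n,\epsilon)$. If $nm\le T$, read and return $G$.
2. Let $\Delta=\max\{\epsilon^2nm^2,\gamma T\}$. Find a matrix $\hat G$ with at most $\Delta$ errors by clustering (Lemma 3).
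3. **while** $\Delta>\epsilon^2nm^2$:
   - For $z=0,1$, let $C_z$ be the set of entries where $\hat G=z$.
   - As long as $|C_z|>T$, remove from $C_z$ a nearly error-free subset of size at least $\gamma|C_z|$ (Lemma 6).
   - Read $C_0\cup C_1$, correct $\hat G$ there, and halve $\Delta$.
4. **return** $\hat G$.

EE is the central step. If errors were scattered throughout $C_z$, they would shatter a set. So a small sample of errors identifies a constant fraction of $C_z$ that is nearly free of them. RC converts the resulting bound on total error into a bound for each row. CH uses these approximations to cancel most of the noise caused by discarding columns.

**Theorem 1** *For $\epsilon,\delta\in(0,1)$, CH solves ADE on $\mathcal G_d$ with cost $O(Q(n,\epsilon)L^9)$. With $Q^B$ in place of $Q$, the same holds on $\mathcal G_d^B$.*

**Remark.** For fixed $d$, the number of arithmetic operations is polynomial in $n$, $1/\epsilon$ and $L$. The degree is exponential in $d$, and we do not claim that the algorithm is practical.

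## 3 Additive Most Connected Vertex

Run CH with accuracy $\epsilon/2$ and return the $k$ rows with the largest estimates. Every order statistic of $B$, and of the returned set, is estimated to within $\epsilon m/2$. This solves Problem 2. A matching lower bound holds even for the average version, and hence also for ADE.

**Theorem 2** *Let $\epsilon\le1/40$, $\delta\le1/48$ and $k\le n/2$. Every algorithm for the average version of Problem 2 on $\mathcal G_d$ has expected cost $\Omega(\min\{nm,Q(n,\epsilon)\})$ on some instance. On $\mathcal G_d^B$ the bound is $\Omega(\min\{nm,nv_1/\epsilon^2\})$.*

The proof hides a small selection problem on the edges of a random graph of density about $v$. At that density, a few deletions ensure that every subgraph has VC dimension at most $d$.

## 4 $k$-MCV and $k_{\rm avg}$-MCV

Let $\theta>0$ denote $\deg_k(B)/m$ for $k$-MCV and $\deg_{\rm avg}(B)/m$ for $k_{\rm avg}$-MCV. The algorithm does not know $\theta$.

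**Theorem 3** *For $\epsilon<1/4$ and $\delta<1/48$, both problems can be solved on $\mathcal G_d$ with expected cost*
$$\min\Big\{nm,\ \frac n{\epsilon^2\theta},\ Q(n,\epsilon\theta)\Big\}\cdot\log^{O(1)}\frac n{\epsilon\theta\delta}.$$
*With $Q^B$ in place of $Q$, the same holds on $\mathcal G_d^B$.*

**Theorem 4** *Let $\epsilon\le1/4000$, $\delta\le1/48$ and $m\ge2$. Every algorithm for either problem has expected cost:*

- *on $\mathcal G_d$, $\Omega(\min\{nm,Q(n,\epsilon)\})$ for some instance with $\theta\ge1/2$;*
- *on $\mathcal G_d^B$, for each $\theta_0\in[1/m,1/2]$,*
$$\Omega\Big(\min\Big\{nm,\ \frac n{\epsilon^2\theta_0},\ \frac{n\,v_1(n,\epsilon\theta_0)}{(\epsilon\theta_0)^2}\Big\}\Big)$$
*for some instance with $\theta=\Theta(\theta_0)$.*

## 5 Related Work

Besides [15], Gupta, Joshi and Yağan [10] exploit correlation between arms, given prior bounds on conditional rewards. Alon, Fischer and Newman [1] test bipartite graphs for forbidden induced subgraphs. Anand, van den Brand and McCarty [2] accelerate matrix-vector products under bounded VC dimension, after preprocessing the whole matrix.

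Hypergraph containers are due to Balogh, Morris and Samotij [3] and to Saxton and Thomason [16]. Blais and Seth [6] brought the container method to property testing. Our Lemma 4 adapts two existing ideas: the $\ell^2$ control of degree measures of Balogh and Samotij [4], and the asymmetric treatment of edges and non-edges of Morris, Samotij and Saxton [14]. We prove it in full because we need a version whose hypotheses involve at most one non-edge at a time. The conditionally independent copies in Lemma 5 are familiar from entropy proofs of Sidorenko-type inequalities [18].

CH combines the halving technique of discrepancy theory [13] with the telescoping estimator of multilevel Monte Carlo [8]. Sharing sampled columns between rows also underlies the medoid algorithm of Baharav and Tse [5]. The lower bound uses the classical deletion method (see [12]) and a pivot argument modeled on [7]. The search over $\theta$ follows [7, 17].

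## References

[1] N. Alon, E. Fischer, I. Newman. Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM J. Comput.*, 2007.

[2] E. Anand, J. van den Brand, R. McCarty. The structural complexity of matrix-vector multiplication. arXiv:2502.21240.

[3] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.

[4] J. Balogh, W. Samotij. An efficient container lemma. *Discrete Analysis*, 2020.

[5] T. Baharav, D. Tse. Ultra fast medoid identification via correlated sequential halving. *NeurIPS*, 2019.

[6] E. Blais, C. Seth. Testing graph properties with the container method. *FOCS*, 2023.

[7] W. Cao, J. Li, Y. Tao, Z. Li. On top-k selection in multi-armed bandits and hidden bipartite graphs. *NIPS*, 2015.

[8] M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

[9] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

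[10] S. Gupta, G. Joshi, O. Yağan. Best-arm identification in correlated multi-armed bandits. arXiv:2109.04941.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[12] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.

[13] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.

[14] R. Morris, W. Samotij, D. Saxton. An asymmetric container lemma and the structure of graphs with no induced 4-cycle. arXiv:1806.03706.

[15] E. M. Saad, G. Blanchard, N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630.

[16] D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.

[17] C. Sheng, Y. Tao, J. Li. Exact and approximate algorithms for the most connected vertex problem. *ACM Trans. Database Syst.*, 2012.

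[18] B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.

## Organization

Appendix A lists the standard results we use. Appendices B and C prove Theorems 1 and 2. Appendix D proves Theorems 3 and 4.

## A Concentration and Packing Bounds

**Proposition 1 (Chernoff, Hoeffding)** *Let $\hat\pi$ be the average of $s$ independent Bernoulli$(\pi)$ variables.*

- *If $\pi\le q$, then $\Pr[\hat\pi>2q]\le e^{-sq/3}$. If $\pi\ge4q$, then $\Pr[\hat\pi\le2q]\le e^{-sq/3}$.*
- *$\Pr[|\hat\pi-\pi|>t]\le2e^{-2st^2}$.*
- *For independent uniform signs, $\Pr[|\sum\pm a_i|>t]\le2\exp(-t^2/(2\sum a_i^2))$.*

**Proposition 2 ([11])** *Suppose a family of 0/1 vectors shatters no $d+1$ coordinates, and any two members differ in at least a $q$ fraction of the coordinates. Then it has at most $e(d+1)(2e/q)^d$ members.*

## B Analysis of All-Degree Estimation

We say that an event holds *with high probability* if it fails with probability $e^{-\Omega(KL)}$. The proof involves $K^{O(1)}e^{O(L)}$ such events. For large $K$, they all hold with probability at least $1-\delta$, and we argue on that event. Aborting any run that exceeds the stated cost makes the cost bound hold always.

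### B.1 Analysis of Entry Elimination

Put $M=v/\epsilon^2$, so that $T=nM$. Since EE reads everything when $m\le M$, and RC calls it only when $m<1/\epsilon^2$, we may assume $M<m<1/\epsilon^2$. Put $r=M/m=T/(nm)$. Recall that $\max\{\epsilon,1/n\}\le v\le1$.

**Lemma 1** *There is $(x,y)\in\{(n,M),(M,n)\}$ such that $(x,y,v)$ is saturated and $xv^{D/2}\ge1$.*

*Proof*: By the definition of $v$, one of the two triples $(x,y,v)$ is saturated. Suppose that $xv^{D/2}<1$. Then $xv^d<v^{(d-1)/2}\le1$. Since $(yv)^d(xv^d)^D\ge\Phi(x,y,v)\ge1$, we get $yv>v^{-(d-1)/2}$, that is, $yv^{D/2}>1$. In particular, $y>x$ and $yv\ge1$.

It remains to check that $\Phi(y,x,v)\ge1$. If $yv^d\ge1$, it equals $(xv)^d\ge1$. Otherwise, comparing the two products factor by factor gives
$$\Phi(y,x,v)/\Phi(x,y,v)\ge(x/y)^d(y/x)^D\ge1.\qquad\square$$

Fix this $(x,y)$. Let $(U,Y)=(B,W)$ in the first case and $(U,Y)=(W,B)$ in the second. Then
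$$|U|=\xi x,\qquad|Y|=\zeta y,\qquad\{\xi,\zeta\}=\{1,1/r\},\qquad T=xy.$$
The only property of $G$ used below is that no $D$ vertices of $Y$ are shattered.

For $\mathcal G_d^B$, replace $v$ by $\max\{v_1,n^{-2/D}\}$. The conclusion of Lemma 1 then holds with $(x,y)=(n,M)$, and the rest of Appendix B applies unchanged.

**Lemma 2** *For every nonempty $I\subseteq[D]$,*
$$(yv)^{|I|-1}\prod_{S\subsetneq[D]}\min\{1,xv^{|S\cap I|}\}\ge1.$$

*Proof*: The function $t\mapsto\min\{0,\log x+t\log v\}$ is concave. Hence the logarithm of the left side is submodular in $I$. By symmetry it depends only on $|I|$, so it is concave in $|I|$. It equals $0$ at $|I|=1$, because $x\ge xv\ge1$. It equals $\log\Phi(x,y,v)\ge0$ at $|I|=D$. $\square$

**Lemma 3** *Line 2 of EE can be carried out with $O(TL)$ probes, with high probability.*

*Proof*: Let $q=\Delta/(nm)=\max\{\epsilon^2m,\gamma r\}$. Read all entries of $\lceil KL/q\rceil$ random vertices of $Y$. Choose a maximal set of *centers* in $U$ whose pairwise observed relative Hamming distances exceed $q/2$.

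By Proposition 1, the centers have true pairwise distance above $q/4$. So there are $O(q^{-d})$ of them, by Proposition 2. Read the centers completely, and approximate each $u\in U$ by a center at observed distance at most $q/2$. Its true distance from $u$ is below $q$, so there are at most $qnm$ errors.

The cost is $O(L|U|/q+|Y|q^{-d})$. Since $q\ge\epsilon^2m\ge v\ge\epsilon$, both $n/q\le n/\epsilon$ and $m/q\le1/\epsilon^2$ are at most $T$. Also $rq\ge v$ and $q^2\ge\gamma rq\ge\gamma v$. Therefore
$$\frac{|Y|q^{-d}}T\le\frac1{xrq^d}\le\frac1{xvq^{d-1}}=O\Big(\frac1{xv^{D/2}}\Big)=O(1).\qquad\square$$

**Containers.** Let $C$ be a finite set, let $\tau\ge1$ and $R>0$, and put $\rho=\tau/|C|$. Let $P$ and $Z$ be disjoint nonempty index sets. Call a nonempty $J\subseteq P\cup Z$ *admissible* if $|J\cap Z|\le1$, and set
$$\omega(J)=\begin{cases}\rho^{|J\cap P|}/\tau&\text{if }J\cap Z=\emptyset,\\ \rho^{|J\cap P|}/R&\text{otherwise.}\end{cases}$$
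Consider a measure $\nu$ on $C^{P'\cup Z}$, where $P'\subseteq P$. Write $|\nu|$ for its mass and $\nu_J$ for its marginal on the coordinates $J$. Define
$$\langle\nu,\nu'\rangle=\sum_{J\subseteq P'\cup Z\text{ admissible}}\frac{\nu_J\cdot\nu'_J}{\omega(J)},\qquad\|\nu\|^2=\langle\nu,\nu\rangle,$$
where the dot is the standard inner product.

**Lemma 4** *Let $\nu$ be a measure on $C^{P\cup Z}$ with $|\nu|\ge1/\Lambda$ and $\|\nu\|\le\Lambda$, where $\Lambda\ge1$. There are $\gamma=\gamma(\Lambda,|P|,|Z|)\in(0,1)$ and a procedure with the following property.*

*The procedure runs for $|P|\lceil\tau\rceil$ rounds. In each round it proposes a set $X\subseteq C$ with $|X|\ge\gamma|C|$ and is handed an element of $X$. If all the elements handed to it lie in a set $A$ with $|A|\le\gamma R$, then some tuple in the support of $\nu$ has all its $P$-coordinates in $A$ and all its $Z$-coordinates outside $A$.*

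*Proof*: We remove the coordinates in $P$ one at a time. Fix $i\in P$. For $e\in C$, let $\lambda_e$ be $|C|$ times the restriction of $\nu$ to the tuples whose $i$-th coordinate is $e$, viewed as a measure on the other coordinates.

For uniform $e$, the mean $\mathbb E\lambda_e$ is a marginal of $\nu$. So it has mass at least $1/\Lambda$ and norm at most $\Lambda$. From $\omega(\{i\})=1/|C|$ and $\omega(J\cup\{i\})=\rho\,\omega(J)$, we obtain
$$\mathbb E|\lambda_e|^2=|C|\,\|\nu_{\{i\}}\|_2^2\le\Lambda^2,\qquad
\mathbb E\|\lambda_e\|^2=|C|\sum_{J\not\ni i}\frac{\|\nu_{J\cup\{i\}}\|_2^2}{\omega(J)}\le\tau\Lambda^2.$$
For a nonnegative measure $\sigma$ on the other coordinates, define
$$X(\sigma)=\Big\{e:\ |\lambda_e|\ge\frac1{2\Lambda},\quad\langle\sigma,\lambda_e\rangle\le16\Lambda^5\|\sigma\|,\quad\|\lambda_e\|^2\le16\Lambda^6\tau\Big\}.$$
By the Paley–Zygmund inequality, the first condition holds with probability at least $1/(4\Lambda^4)$. By Cauchy–Schwarz, $\mathbb E\langle\sigma,\lambda_e\rangle\le\Lambda\|\sigma\|$. So by Markov's inequality, each of the other two conditions fails with probability at most $1/(16\Lambda^4)$. Hence $|X(\sigma)|\ge|C|/(8\Lambda^4)$.

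Let $s=\lceil\tau\rceil$, $\Lambda'=48\Lambda^5$ and $\sigma_0=0$. For $j=0,\dots,s-1$, propose $X(\sigma_j)$, receive $e$, and put $\sigma_{j+1}=\sigma_j+\lambda_e$. We claim that $\|\sigma_j\|^2\le js\Lambda'^2$. Indeed, this bound gives $\|\sigma_j\|\le s\Lambda'$, so the next step increases the squared norm by at most
$$32\Lambda^5s\Lambda'+16\Lambda^6s\le s\Lambda'^2.$$

Thus $\sigma_s/s$ has mass at least $1/\Lambda'$ and norm at most $\Lambda'$. Every tuple in its support extends to a tuple in the support of $\nu$ by an $i$-th coordinate in $A$. Continue with this measure, the bound $\Lambda'$ and the next coordinate.

We end with a measure $\nu^*$ on $C^Z$ of mass at least $1/\Lambda_*$ and norm at most $\Lambda_*$, where $\Lambda_*$ depends only on $\Lambda$ and $|P|$. For $i\in Z$, the tuples whose $i$-th coordinate lies in $A$ have mass at most
$$\sqrt{|A|}\,\|\nu^*_{\{i\}}\|_2\le\sqrt{\gamma R}\cdot\Lambda_*/\sqrt R=\Lambda_*\sqrt\gamma.$$
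Take $\gamma=1/(8|Z|^2\Lambda_*^4)$. These masses then sum to less than $1/\Lambda_*$, so some tuple in the support of $\nu^*$ avoids $A$. Its extension is the required tuple. $\square$

From now on the indices are the pairs $(S,j)$ with $S\subseteq[D]$ and $j\in[D]$. Let $P=\{(S,j):j\in S\}$, and let $Z$ consist of the other pairs. For $C\subseteq U\times Y$, a *copy* is a tuple in $C^{P\cup Z}$ of the form $((u_S,w_j))_{S,j}$. Its vertices need not be distinct.

**Lemma 5** *Let $|C|>T$, $\epsilon^2nm^2\le R\le T$ and $\tau=RT/|C|$. Then $\tau\ge1$, and there is a measure $\nu$ on copies with $|\nu|\ge1/2$ and $\|\nu\|\le\Lambda_0$. Here $\Lambda_0\ge2$ depends only on $d$.*

*Proof*: Put $c=|C|/(nm)>r$ and $p=rR/(nm)$. Then
$$v\le p\le c^2,\qquad\rho=p/c^2\le1,\qquad\tau=nmp/c\ge nv\ge1,\qquad\tau/r\ge R.$$
We will use two inequalities:
$$c|Y|\rho\ge\zeta yv\ge1,\qquad\qquad|U|c^D\rho^s\ge\xi\min\{1,xv^s\}\quad(0\le s\le D).\tag{2}$$
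The first holds because $p/c\ge v$, and saturation forces $yv\ge1$. The left side of the second equals $\xi xp^sc^{D-2s}$. If $2s\ge D$, this is at least $\xi xv^s$. If $2s<D$, then $c\ge\sqrt p$ and Lemma 1 show that it is at least $\xi xp^{D/2}\ge\xi$.

**The measure.** Let $C'$ consist of the entries of $C$ at vertices $u\in U$ whose degree in $C$ is at least $c|Y|/2$. Then $|C'|\ge|C|/2$. Choose $u$ with probability proportional to its degree in $C'$. Then choose independent uniform $C$-neighbors $w_1,\dots,w_D$ of $u$. Any given values of $u$ and of $a\ge1$ specified coordinates $w_j$ have probability at most
$$\frac{(c|Y|/2)^{1-a}}{|C'|}\le\frac{2^a}{|U|(c|Y|)^a}.\tag{3}$$

Let $g$ be the law of $\mathbf w=(w_1,\dots,w_D)$. Draw $\mathbf w$ from $g$, and draw all the $u_S$ independently from the law of $u$ given $\mathbf w$. Let $\nu$ be the law of the resulting copy, restricted to the event $g(\mathbf w)\ge|Y|^{-D}/2$. Then $1/2\le|\nu|\le1$. On that event, (3) shows that each value of $u_S$ has conditional probability at most $2^{D+1}/(|U|c^D)$.

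**Its norm.** Let $J$ be admissible. Suppose that it involves $b$ sets $S$, and that the indices $j$ it involves form a set $I$ of size $a$. Apply (3) to one of these sets and the conditional bound to the others. Every point mass of $\nu_J$, and hence also $\|\nu_J\|_2^2$, is then at most
$$\frac{O(1)}{|U|(c|Y|)^a(|U|c^D)^{b-1}}.$$
It therefore suffices to show that
$$N_J:=|U|(c|Y|)^a(|U|c^D)^{b-1}\rho^{|J\cap P|}$$
is at least $\tau$, and at least $R$ when $J$ meets $Z$.

Distinguish one involved set $S_0$, taking $S_0=[D]$ if that set is involved. Each involved $S$ contributes at most $|S\cap I|\le a$ pairs to $J\cap P$. Since $\rho\le1$,
$$N_J\ge|U|(c|Y|\rho)^a\prod_{S\ne S_0\text{ involved}}|U|c^D\rho^{|S\cap I|}\ge\tau\,\zeta^{a-1}\xi^{b-1}\ge\tau.$$
The middle inequality uses $|U|c|Y|\rho=\tau$, both parts of (2), and Lemma 2.

Now let $J$ meet $Z$. There are three cases.

- *Case $a,b\ge2$.* The last display gives $N_J\ge\tau\zeta\xi=\tau/r\ge R$.
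- *Case $a=1$.* Here $|J\cap P|=b-1$. By (2) and $xv\ge1$, we have $N_J=|C|(|U|c^D\rho)^{b-1}\ge|C|\ge R$.
- *Case $b=1$.* Here $|J\cap P|=a-1$, so $N_J=|C|(c|Y|\rho)^{a-1}\ge|C|\ge R$. $\square$

The constant $\gamma$ in EE is the one that Lemma 4 gives for $\Lambda=\Lambda_0$. Put $N=\lceil\gamma^{-1}\ln(nm)\rceil+1=O(L)$.

**Lemma 6** *Suppose that $|C|>T$, that $\epsilon^2nm^2\le\Delta\le\gamma T$, and that $G$ differs from $z\in\{0,1\}$ on at most $\Delta$ entries of $C$. With $O(TL^2)$ probes, we can find $X\subseteq C$ with $|X|\ge\gamma|C|$ that, with high probability, contains at most $\Delta/(4N)$ such entries.*

*Proof*: Let $A=\{e\in C:G(e)\ne z\}$ and $R=\Delta/\gamma$. Run the procedure of Lemma 4 on the measure of Lemma 5. When it proposes $X$, probe $\lceil KLN|C|/\Delta\rceil$ random entries of $X$. If one of them lies in $A$, hand it to the procedure. Otherwise return $X$. A proposed set with more than $\Delta/(4N)$ elements of $A$ is returned with probability at most $e^{-KL/4}$.

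Some set must be returned. Otherwise Lemma 4 gives a copy in which $G(u_S,w_j)\ne z$ exactly when $j\in S$. Then $w_1,\dots,w_D$ are distinct and shattered, a contradiction.

There are $O(\tau)$ proposals, so the cost is $O(\tau L^2|C|/\Delta)=O(TL^2)$. $\square$

**Lemma 7** *With high probability, EE costs $O(TL^4)$ and returns a matrix with at most $\epsilon^2nm^2$ errors.*

*Proof*: We maintain the invariant that $\hat G$ has at most $\Delta$ errors. Lemma 3 establishes it. If the loop is entered, then $\Delta\le\gamma T$ throughout, so Lemma 6 applies.

In one iteration, at most $N$ sets are removed from each $C_z$. Only errors in removed sets survive, and there are at most $2N\cdot\Delta/(4N)=\Delta/2$ of them. An iteration costs $O(NTL^2)+2T$, and there are $O(L)$ iterations. $\square$

### B.2 Correctness and Sample Complexity

**Lemma 8** *With high probability, RC costs $O(Q(n,\epsilon)L^5)$ and returns a matrix with at most $8\epsilon^2m^2$ errors in each row.*

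*Proof*: The cases in Line 1 are immediate, since $Q\ge n/\epsilon$. Otherwise, by Lemma 7, at least half of the remaining rows have error rate at most $2\epsilon^2m$ in each iteration. By Proposition 1, these rows are accepted, and no row with error rate above $8\epsilon^2m$ is accepted. So there are $O(L)$ iterations.

The tests cost $O(nL/\epsilon)$ per iteration, because $m>1/\epsilon$. Each call of EE costs $O(Q(n,\epsilon)L^4)$, because $Q$ is nondecreasing in the number of rows. $\square$

**Proof of Theorem 1.** By Proposition 1, $|G(b,W_0)-\deg(b)/m|\le\epsilon/2$ for all $b$. Put $F_j=G-\hat G_j$. By telescoping, $G(b,W_0)$ minus the bracket in Line 5 equals
$$\sum_{j<h}\big(F_j(b,W_j)-F_j(b,W_{j+1})\big).$$

The set $W_{j+1}$ is drawn after $\hat G_j$ is fixed. Conditioned on the past, the $j$-th term is therefore
$$\frac1{|W_j|}\sum_{\text{pairs }\{w,w'\}}\pm\big(F_j(b,w)-F_j(b,w')\big),$$
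with independent uniform signs. By Lemma 8, the squares of the coefficients, including the factor $1/|W_j|$, sum to at most $16\epsilon_0^2$. So with high probability the term has absolute value at most $\epsilon_0\sqrt{KL}$. There are $h=O(L+\log K)$ terms, and for large $K$ they total at most $\epsilon/2$.

The cost is $O(hQ(n,\epsilon_0)L^5)+n=O(Q(n,\epsilon)L^9)$. $\square$

## C Analysis of Additive Most Connected Vertex

We first prove a lower bound for small unrestricted matrices.

**Lemma 9** *There is an absolute constant $c_0>0$ with the following property. Let $\ell\ge1$, $g=\lceil\sqrt\ell/2\rceil$ and $k\le n/2$. Suppose an algorithm always makes fewer than $c_0n\ell$ probes in an $n\times\ell$ matrix. Then on some matrix, with probability above $1/10$, it fails to return a $k$-set $V$ with $\deg_{\rm avg}(V)\ge\deg_{\rm avg}(B)-g/20$.*

*Proof*: Suppose that the failure probability is always at most $1/10$. We may assume that the algorithm never repeats a probe and always returns a $k$-set.

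A *light* row has $\lfloor\ell/2\rfloor$ ones and a *heavy* row has $g$ more, in uniformly random positions. Choose a uniform $(k-1)$-set $S$ of rows and a uniform *pivot* $u\notin S$. The heavy rows are $S$ in experiment 0 and $S\cup\{u\}$ in experiment 1. The other rows are light. A correct answer misses at most $k/20$ heavy rows. By the symmetry of the pivot,
$$\Pr\nolimits_1[u\in V]\ge0.9\cdot0.95>0.85,\qquad\Pr\nolimits_0[u\in V]\le\frac{1+k/20+k/10}{n-k+1}\le0.65.\tag{4}$$

The successive answers in row $u$ are draws without replacement. Fix a small absolute constant $\kappa$ and consider the first $\lfloor\kappa\ell\rfloor$ draws. If there are any, then $\ell\ge1/\kappa$. Given a common history, the next draw equals 1 with probability in $[1/4,3/4]$ in both experiments, and the two probabilities differ by $O(\ell^{-1/2})$. The two sequences thus have Kullback–Leibler divergence $O(\kappa)$. By Pinsker's inequality, for small $\kappa$ they can be coupled to agree with probability at least $0.9$.

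In experiment 0, row $u$ receives at most $2c_0\ell$ probes in expectation. So it receives more than $\kappa\ell$ probes with probability at most $2c_0/\kappa$. Take $c_0=\kappa/40$, and use the same other rows and coins in both experiments. The two runs then differ with probability at most $0.15$, contradicting (4). $\square$

Theorem 2 follows from the next lemma with $\bar p=v$ or $\bar p=v_1$.

**Lemma 10** *Let $\epsilon\le1/40$, $\delta\le1/48$ and $\epsilon\le\bar p\le v$. Restrict $\mathcal G_d$ to graphs whose black degrees are at most $\max\{1,80\bar pm\}$. On these graphs, the average version of Problem 2 requires expected cost $\Omega(n\min\{m,\bar p/\epsilon^2\})$. The same holds for $\mathcal G_d^B$ when $\epsilon\le\bar p\le v_1$.*

*Proof*: Choose a small constant $\eta$ and a large constant $\lambda_0$, and set
$$p=\eta\bar p,\qquad t=\big\lfloor\min\{m,\ p/(160\epsilon)^2\}\big\rfloor,\qquad\lambda=pt.$$
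We construct a random $n\times t$ *host* $\Gamma$ with $\ell$ edges in each row, inside a random graph $\Gamma_0$.

**The host when $\lambda\ge\lambda_0$.** Let $\Pi$ be the graph joining each nonempty $S\subseteq[D]$ to its elements. Consider $(x,y)\in\{(n,t),(t,n)\}$, and place the sets of $\Pi$ on the side of size $x$. For $\mathcal G_d^B$, consider only $(n,t)$.

Since $t\le\bar p/\epsilon^2$, we have $x\bar p\le1$ or $\Phi(x,y,\bar p)\le1$. Otherwise, by monotonicity and continuity, a density below $\bar p$ would meet the definition of the corresponding $v_i$. Choose a subgraph $F\subseteq\Pi$ as follows.

- If $x\bar p\le1$, take one element and two sets containing it.
- Otherwise, take all $D$ elements, the set $[D]$, and every nonempty $S\subsetneq[D]$ with $x\bar p^{|S|}<1$.

Suppose $F$ has $b$ sets, $a$ elements and $f$ edges. Then $f\ge2$ and $x^by^a\bar p^f\le xy\bar p$, because the ratio of the two sides is $x\bar p$ in the first case and $\Phi(x,y,\bar p)$ in the second.

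Let $\Gamma_0$ be a $2n\times t$ graph with independent edges of probability $p$. The expected number of subgraphs isomorphic to $F$, in the given orientation, is $O(\eta^fnt\bar p)=O(\eta n\lambda)$. Delete an edge from each such subgraph, in each orientation considered.

By Markov's and Chebyshev's inequalities, with probability at least $0.99$ at most $n\lambda/8$ edges are deleted and at most $n/2$ rows start with degree below $3\lambda/4$. In that case, at least $n$ rows retain degree at least $\lambda/2$. Select $n$ of them, in their original order, and keep $\ell=\lfloor\lambda/2\rfloor$ edges in each. This is $\Gamma$. With $g$ as in Lemma 9, the choice of $t$ gives
$$2\epsilon t\le\sqrt\lambda/80\le g/20.$$

**The host when $\lambda<\lambda_0$.** Here $t=O(1/\epsilon)$, so $\min\{m,\bar p/\epsilon^2\}=O(\min\{m,1/\epsilon\})$. Redefine
$$t=\min\{m,\lfloor1/(40\epsilon)\rfloor\},\qquad p=1/t,\qquad\ell=1.$$
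Let $\Gamma=\Gamma_0$ have $n$ rows, each with one independent uniform edge. It contains $\Pi$ in neither orientation, and again $2\epsilon t\le g/20$.

In both cases $\ell/p=\Omega(t)=\Omega(\min\{m,\bar p/\epsilon^2\})$. Moreover, any $h$ fixed distinct entries all lie in $\Gamma_0$ with probability at most $p^h$.

**The reduction.** Given an $n\times\ell$ matrix, write each of its rows on the $\ell$ host edges of the corresponding row, and write 0 elsewhere. Repeat each column $\lfloor m/t\rfloor$ times, and pad with zero columns to width $m$.

A forbidden shattered set would yield a subgraph $\Pi$ of $\Gamma$, since the columns involved must be pairwise different. So the resulting graph lies in the class. Its degrees are at most $\ell m/t\le\max\{1,80\bar pm\}$. An error of $\epsilon m$ in this graph is an error of at most $2\epsilon t\le g/20$ in the small matrix.

Let $\mathcal A$ solve the problem on all such graphs with expected cost at most $T_0$. Cut it off after $T'=\lfloor48T_0\rfloor$ probes, so that it fails with probability at most $1/24$. A *hit* is the first probe of a host edge, in any of its repetitions. Simulate $\mathcal A$, probing the small matrix only at hits. Give up at the $h$-th hit, without answering it, where $h=\lceil c_0n\ell\rceil$.

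To bound the probability of giving up, fix the coins of $\mathcal A$. Its run up to the $h$-th hit is determined by the times of the hits and the answers to them. Together with the set of selected rows, these data name $h$ distinct entries that must lie in $\Gamma_0$. In the first case there are at most $4^n\le4^h$ possible sets of rows, as $\lambda_0$ is large. In the second case there is one. So we give up with probability at most
$$4^h\binom{T'}h2^hp^h\le\Big(\frac{8eT'p}h\Big)^h.$$

If $T'\le h/(800ep)$, the simulation makes fewer than $c_0n\ell$ probes and fails with probability at most $1/24+0.01+0.01<1/10$. This contradicts Lemma 9. Hence $T_0=\Omega(n\ell/p)$, as claimed. $\square$

## D Analysis of $k$-MCV and $k_{\rm avg}$-MCV

**Proof of Theorem 3.** For $\mu=1/2,1/4,\dots$, run CH with accuracy $\epsilon\mu/2$ and failure probability $\delta\mu/2$. Compute $\hat\theta$ from the estimates in the way that $\theta$ is computed from the degrees. Once $\hat\theta\ge2\mu$, return the $k$ rows with the largest estimates.

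Suppose all calls succeed. Then $\theta\ge\mu$ at termination, so the additive error is at most $\epsilon\theta m$. This gives the required relative guarantee.

Every successful call with $\mu\le\theta/3$ ends the search. Past the first such $\mu$, the probability of $j$ further rounds is $2^{-\Omega(j^2)}$, while the cost grows by a factor $2^{O(j)}$. So the expected cost is $Q(n,\epsilon\theta)$ times a polylogarithmic factor.

Finally, interleave this algorithm with exhaustive probing and with the algorithm of [7]. The latter, run with failure probability $\delta/2$, has expected cost $O(\frac n{\epsilon^2\theta}\log\frac k\delta)$ for either problem. Return the first answer produced. $\square$

**Proof of Theorem 4.** A solution to $k$-MCV also solves $k_{\rm avg}$-MCV, so it suffices to treat the latter.

For the first statement, repeat the proof of Lemma 10 with $\bar p=v$, but write 1 outside the host and in the padding. The complement is a graph of the form considered there, so the instance lies in $\mathcal G_d$. All degrees increase by the same amount and are at least $m/2$. Relative error $\epsilon$ implies additive error $\epsilon m$, so the same bound follows.

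For the second statement, put
$$\epsilon'=200\epsilon\theta_0,\qquad\bar p=\min\{\theta_0,v_1(n,\epsilon')\}\ge\epsilon',\qquad m'=m-\lceil\theta_0m/2\rceil\ge m/2.$$
Take the $n\times m'$ instances of Lemma 10 for $\mathcal G_d^B$ with accuracy $\epsilon'$, and append $m-m'$ all-one columns. A constant column belongs to no shattered set of columns, so the graphs remain in $\mathcal G_d^B$.

All degrees now lie in $[\theta_0m/2,\ 81\theta_0m]$. Relative error $\epsilon$ therefore implies additive error at most $81\epsilon\theta_0m\le\epsilon'm'$. Lemma 10 gives cost $\Omega(n\min\{m',\bar p/\epsilon'^2\})$, and the statement follows from $v_1(n,\epsilon')\ge v_1(n,\epsilon\theta_0)$. $\square$
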